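\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Sharp Bounds on Mean Absolute Errors for Deep Vector-to-Vector Regression: The Role of the Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the mean absolute error (MAE) of regression with a deep ReLU network depends on the output dimension $q$. Let the network have $k$ hidden layers of width $n$ with normalized rows, and let the target have $d$ inputs and smoothness $r$. If $n\ge(1+\eta)q$, the worst-case approximation error has exact order $q\,(q/(n^2k^2\lambda))^{r/d}$, where $\lambda=1+\ln\min\{n,nk/q\}$. Up to the logarithm, this gains a factor $q^{r/d}$ over applying optimal scalar networks to each coordinate. If $n\le(1-\eta)q$, the order is $q\,n^{-r/d}$ however deep the network is. In that case, widening the top hidden layer to $n_k\le e^q$ units gives, at unlimited depth, the error $q\,n_k^{-r/d}(n_k/n)^{-n/(q-n)}$ up to a logarithmic factor. Adding the estimation and optimization errors yields an aggregated bound that corrects and sharpens the MAE bound of Qi, Du, Siniscalchi, Ma and Lee. For networks of uniform width in either regime, every term of the new bound is optimal.
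\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} speech enhancement and image de-noising, a deep neural network (DNN) predicts hundreds of values from a single input. The number of outputs is then comparable to the width of the network, so an error bound should track it as carefully as the width and the depth.

The task is to learn a map $f^*:\R^d\to\R^q$ from $N$ samples of
\begin{equation}
\mathbf y=f^*(\mathbf x)+\mathbf e ,
\end{equation}
where $\mathbf e$ is noise. Qi \emph{et al.}~\cite{qi20} split the mean absolute error (MAE) of a trained DNN into approximation, estimation and optimization errors. Their main theorem asserts the bound
\begin{equation}\label{eq:old}
\mathcal O\!\left(\frac{q}{(n_k+k-1)^{r/d}}\right)+\frac{2q\Lambda'\Lambda^{k-1}\sup\|\mathbf x\|_2}{\sqrt N}+\epsilon .
\end{equation}
Here $k$ is the depth, $n_k$ is the width of the top hidden layer, and $r$ is the smoothness of $f^*$. The numbers $\Lambda,\Lambda'$ bound the rows of the weight matrices, and $\epsilon$ is the optimization error.

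In \eqref{eq:old}, $q$ is only a multiplier. We show that it also decides whether depth is useful and how much a network can store per output. For noiseless data and uniform width $n$, the worst-case MAE of a clipped approximate empirical risk minimizer (ERM) has exact order
\begin{equation}\label{eq:new}
\min\left\{q,\ \frac{q}{M^{r/d}}+\frac{q\,n^2k^2\ln n}{N}+\epsilon\right\},\qquad
M=\begin{cases}\dfrac{n^2k^2}{q}\Big(1+\ln\min\Big\{n,\dfrac{nk}{q}\Big\}\Big),& n\ge(1+\eta)q,\\[2mm] n,& n\le(1-\eta)q.\end{cases}
\end{equation}
This holds once $n$ and $k$ exceed constants. All constants depend only on $d$, $r$ and the fixed number $\eta\in(0,1)$.

Section~\ref{sec:rel} compares these results with earlier ones, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} proves the bounds, which Section~\ref{sec:arch} applies to the choice of an architecture. Section~\ref{sec:con} lists what remains open. Auxiliary lemmas are proved in the appendices.

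\section{Related Work and Contribution}\label{sec:rel}

For scalar outputs the approximation error is well understood. Yarotsky~\cite{yar18} found the rate $k^{-2r/d}$ for $r\le1$ at fixed width. Lu \emph{et al.}~\cite{lu} treated higher smoothness and all widths, up to logarithms. Siegel~\cite{siegel} and Yang~\cite{yang} reached $k^{-2r/d}$ and $(nk)^{-2r/d}$, respectively, on Sobolev and Besov classes. Shen, Yang and Zhang~\cite{syz} obtained $(n^2k^2\ln n)^{-r/d}$ for $r\le1$. The closest work is that of Nagler~\cite{nagler}, who attains this last rate for every $r$ with bounded parameters. We claim no new rate for $q=1$.

These theorems extend to $q$ outputs by giving each coordinate its own subnetwork, of width $n/q$ or of depth $k/q$. Either choice yields at best $M\asymp n^2k^2\ln n/q^2$, and neither is available when $q$ is comparable to $n$ and $k$ is small. Work that is specific to vector outputs has mostly concerned the least width needed for universal approximation~\cite{hs,park}. We know of no earlier rate that is sharp jointly in $q$, $n$ and $k$.

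For the estimation error, Ou and B\"olcskei~\cite{ou} gave tight covering numbers for networks with bounded weights, and used them to remove logarithms from scalar regression rates. Our estimation bound takes the same route. Bounds through products of Frobenius norms~\cite{grs,sellke} grow exponentially with $k$ in the present setting, because an $n\times n$ matrix with unit rows has Frobenius norm $\sqrt n$.

This paper contributes three results.
\begin{itemize}
\item When $n\ge(1+\eta)q$, sharing the hidden layers replaces $q^2$ by $q$ in $M$, and this is optimal (Theorems~\ref{thm:up} and~\ref{thm:wide}). The logarithmic factor is also exact. For $q\asymp n$ and $k\le n$ it is of order $\ln k$ rather than $\ln n$.
\item When $n\le(1-\eta)q$, no depth can push the error below a floor. We determine the floor up to a logarithm, and up to a constant when $n\ln(n_k/n)=O(q)$. Its exponent in $n_k$ is $r/d+n/(q-n)$ (Theorem~\ref{thm:neck}).
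\item These rates lead to an aggregated bound with a matching lower bound (Theorem~\ref{thm:agg}). They also show that the first two terms of \eqref{eq:old} do not hold as stated (Remark~1).
\end{itemize}

Several tools are borrowed. Bit extraction comes from~\cite{bmm,bhlm}, table look-up from~\cite{syz}, and the storage of many labels in one weight from~\cite{vys}. We use squaring by sawtooth functions~\cite{yar17,lu}, quantized multiscale expansions~\cite{siegel}, and the exchange of depth for weight magnitude~\cite{ou}. The decoder in Theorem~\ref{thm:neck} is related to that of~\cite{park}. The lower bounds count sign patterns as in~\cite{afr,bhlm}, and average over shifted grids as in~\cite{siegel}. The main new steps are a memory that serves all $q$ outputs at once (Lemma~\ref{lem:mem}), its allocation across scales, and the matching code and count for a narrow network with a wide top layer.

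\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{itemize}
\item $\Omega=[0,1]^d$, and $\|f\|_\infty=\max_m\sup_{\mathbf x\in\Omega}|f_m(\mathbf x)|$.
\item $g(y)=\max\{y,0\}$ is the ReLU. The limit of softplus functions used in~\cite{qi20} equals $g$.
\item $\Pi$ clips each coordinate to $[-1,1]$, and $\Delta(y)$ is the distance from $y$ to $\mathbb Z$.
\item $\Sm$ is the set of targets $f^*:\Omega\to\R^q$ with every coordinate in the unit H\"older ball of order $r>0$. That is, with $r_0=\lceil r\rceil-1$, the derivatives of order at most $r_0$ are bounded by $1$, and those of order $r_0$ are $(r-r_0)$-H\"older with constant $1$.
\item $c,C,n_0,k_0$ are positive constants that depend only on $d,r,\eta$. The values of $c$ and $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.
\end{itemize}

\subsection{DNN Families and MAE}

\begin{definition}
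The family $\F$ consists of the maps
\[
f(\mathbf x)=\mathbf W_{k+1}\,g(\mathbf W_k\cdots g(\mathbf W_1(\mathbf x,1))\cdots)
\]
with $k-1$ hidden layers of width $n$, a top hidden layer of width $n_k$, and $q$ outputs. The rows of $\mathbf W_1,\dots,\mathbf W_k$ have $L_2$ norm at most $\Lambda$, and the rows of $\mathbf W_{k+1}$ have $L_1$ norm at most $\Lambda'$. The family $\F_\infty\supset\F$ has the same architecture with arbitrary real weights and biases.
\end{definition}

These are the norm constraints of~\cite{qi20}. The constant input is needed because the network would otherwise be positively homogeneous. We fix $1\le\Lambda,\Lambda'\le n$, which includes the choice $\Lambda=\Lambda'=1$. Except in Theorem~\ref{thm:neck}, we assume
\begin{equation}\label{eq:std}
n_k\ge n\ge n_0,\qquad k\ge k_0\,\frac{\ln n_k}{\ln n},
\end{equation}
with $n_0$ and $k_0$ sufficiently large. In particular $n_k\le n^k$. We put
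\begin{equation}\label{eq:M}
\lambda=1+\ln\min\Big\{n,\frac{nk}q\Big\},\qquad
M=\begin{cases}n_k+n^2k^2\lambda/q,& n\ge(1+\eta)q,\\ n_k,&\text{otherwise,}\end{cases}\qquad
H=(n^2k+nn_k)\,k\ln n .
\end{equation}

\begin{definition}
An architecture is \emph{wide} if $n\ge(1+\eta)q$ and $n_k\le nk$. It is a \emph{bottleneck} if $n\le(1-\eta)q$ and $n\ln(n_k/n)\le q/\eta$.
\end{definition}

For a distribution on $\Omega\times[-1,1]^q$, the MAE is $\Ls(f)=\E\|\Pi f(\mathbf x)-\mathbf y\|_1$. Its empirical version on $N$ i.i.d.\ samples is $\hat\Ls(f)$. An \emph{$\epsilon$-ERM} is any $\hat f\in\F$ with $\hat\Ls(\hat f)\le\inf_\F\hat\Ls+\epsilon$. The worst-case approximation error of a family $\G$ is
\[
\A(\G)=\sup_{\mathcal D}\ \sup_{f^*\in\Sm}\ \inf_{f\in\G}\ \E_{\mathbf x\sim\mathcal D}\|\Pi f(\mathbf x)-f^*(\mathbf x)\|_1 ,
\]
where $\mathcal D$ ranges over the distributions on $\Omega$.

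\subsection{Cost of a Network}

\begin{definition}
For integers $w\ge2$ and $K\ge1$, a map has \emph{cost} $(w,K)$ if a ReLU network with biases computes it with width at most $Cw$, depth at most $CK$, and parameters of modulus at most $w^C$. A number is \emph{moderate} for $(w,K)$ if its modulus is at most $w^{CK}$. Here $C$ depends only on $d$ and $r$.
\end{definition}

A real value can be carried through a layer as $g(y)-g(-y)$. Hence a bounded number of compositions, sums and parallel copies preserves the cost. Fixed powers of $wK$ are moderate, since $wK\le w^K$. By repeated multiplication by $w$, an affine map of bounded dimensions with moderate coefficients has cost $(w,K)$.

\subsection{Known Results}
\begin{itemize}
\item \emph{Sign patterns} \cite[Theorem 8.3]{ab}. If $p_1,\dots,p_J$ are polynomials of degree at most $D\ge1$ in $W\le J$ real variables, then the vector of indicators of $p_i>0$ takes at most
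\begin{equation}\label{eq:warren}
2(2eJD/W)^W
\end{equation}
values. We may add dummy polynomials or variables before applying this bound.

\item \emph{B-splines} \cite{dp}. Let $s=r_0+2$ and
\[
\beta(u)=\frac1{(s-1)!}\sum_{i=0}^s(-1)^i\binom si g(u+s/2-i)^{s-1}.
\]
This function is even, takes values in $[0,1]$, and vanishes for $|u|\ge s/2$. For $j\ge0$ and $\nu\in\{1,\dots,2^j+s-1\}^d$, let $B_{j,\nu}(\mathbf x)=\prod_a\beta(2^jx_a-\nu_a+s/2)$. On $\Omega$ these functions sum to one, and their spans $\Sigma_j$ increase with $j$. The coefficients of an element of $\Sigma_j$ are at most $C$ times its supremum norm on $\Omega$. Each $f^*\in\Sm$ has an approximant $P_j\in\Sigma_j^q$ with $\|f^*-P_j\|_\infty\le C2^{-jr}$.

\item \emph{Narrow universality} \cite{hs}. ReLU networks of width $d+d'$ and arbitrary depth are uniformly dense in the continuous maps $\Omega\to\R^{d'}$.
\end{itemize}

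\section{Bounding MAE for DNN Based Vector-to-Vector Regression}\label{sec:main}

We first decompose the MAE, then bound its components from above and below, and finally combine them.

\subsection{Error Decomposition of MAE}

The following form of a standard argument charges the estimation error only for the complexity of one output coordinate.

\begin{theorem}\label{thm:dec}
Suppose that, for each $m$, the set $\{f_m:f\in\F\}$ has a $\zeta$-net in the supremum norm with at most $e^{E}$ elements. Fix $\bar f\in\F$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\epsilon$-ERM satisfies
\[
\Ls(\hat f)\le(1+\alpha)\big(\Ls(\bar f)+\epsilon\big)+Cq\left(\zeta+\frac{E+\ln(2/\delta)}{\alpha N}\right).
\]
\end{theorem}

\begin{proof}
Let $t=\alpha/3$. If $\xi\in[0,1]$ has mean $\mu$ and sample mean $\hat\mu$, convexity gives $\E e^{u\xi}\le\exp((e^u-1)\mu)$ for real $u$. Since $1-e^{-t}\ge t/(1+t)$ and $e^t-1\le t(1+t)$,
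\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{Nt}{1+t}\big[\mu-(1+t)\hat\mu\big]\Big)\le1,\qquad
\E\exp\big(Nt[\hat\mu-(1+t)\mu]\big)\le1 .
\end{equation}
Take $\xi=|\Pi h(\mathbf x)-y_m|/2$, and let $Z_m$ be the maximum of $\mu-(1+t)\hat\mu$ over $h$ in the $m$-th net. Then $\E\exp(NtZ_m/(1+t))\le e^E$. By Jensen's inequality, the same bound holds for $q^{-1}\sum_mZ_m$. Markov's inequality now shows that, with probability at least $1-\delta/2$,
\[
\Ls(f)\le(1+t)\hat\Ls(f)+3q\zeta+\frac{4q(E+\ln(2/\delta))}{tN}\qquad\text{for all }f\in\F .
\]
Next apply the second bound in \eqref{eq:mgf} to $\xi=\|\Pi\bar f(\mathbf x)-\mathbf y\|_1/(2q)$. With probability at least $1-\delta/2$, it gives $\hat\Ls(\bar f)\le(1+t)\Ls(\bar f)+2q\ln(2/\delta)/(tN)$. The claim follows from $\hat\Ls(\hat f)\le\hat\Ls(\bar f)+\epsilon$ and $(1+t)^2\le1+\alpha$.
\end{proof}

\subsection{An Upper Bound for Approximation Error}

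We begin without norm constraints. For $q\le w$, define
\begin{equation}\label{eq:cap}
\mu(w,K,q)=1+\ln\min\{w,wK/q\},\qquad \M(w,K,q)=\frac{w^2K^2\mu(w,K,q)}{q}.
\end{equation}
Lemma~\ref{lem:loc} in Appendix~\ref{app:a} reduces the evaluation of a spline to products $b\,\mathbf c(t)$. Here $t$ is an integer address, $b\in[0,1]$ is the value of a B-spline, and $\mathbf c(t)\in\R^q$ is an entry of a table. All coordinates share $t$ and $b$.

A table with $T$ entries can be read by one layer of $2T$ units. With $\mathbf c(-1)=0$,
\begin{equation}\label{eq:direct}
b\,\mathbf c(t)=\sum_{i=0}^{T-1}\big(\mathbf c(i)-\mathbf c(i-1)\big)\big[g(t-i+b)-g(t-i)\big],\qquad t\in\{0,\dots,T-1\}.
\end{equation}
If $b=0$, the right side vanishes for every real $t$. Lemma~\ref{lem:mem} reads much larger tables, provided that their entries are binary.

\begin{prop}\label{prop:core}
Let $q\le w$. For every $f^*\in\Sm$ there is a map $f$ of cost $(w,K)$ with $\|f-f^*\|_\infty\le C\M(w,K,q)^{-r/d}$.
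\end{prop}

\begin{proof}
Write $\M=\M(w,K,q)$ and $\zeta=\M^{-r/d}$, and note that $w\le\M\le w^3K^2$. Let $j_0$ and $J$ be the largest integers with $2^{j_0d}\le w$ and $2^{Jd}\le\M$.

\emph{Quantization.} Set $Q_{j_0}=P_{j_0}$. For $j>j_0$, round the level-$j$ coefficients of $P_j-Q_{j-1}$ to the nearest multiples of $2^{-jr}$, and add the resulting spline to $Q_{j-1}$ to get $Q_j$. Then $\|P_j-Q_j\|_\infty\le2^{-jr}$ and $\|P_j-Q_{j-1}\|_\infty\le C2^{-jr}$. Hence $\|f^*-Q_J\|_\infty\le C\zeta$, and
\[
Q_J=P_{j_0}+\sum_{j_0<j\le J}2^{-jr}\sum_\nu\mathbf a_{j,\nu}B_{j,\nu},\qquad \mathbf a_{j,\nu}\in\mathbb Z^q\cap[-C,C]^q .
\]
Each inner sum is a signed sum of at most $C$ splines with coefficients in $\{0,1\}^q$. We evaluate every spline through Lemma~\ref{lem:loc} with accuracy $\zeta$. The total error is at most $C\zeta(1+\sum_j2^{-jr})\le C\zeta$. Level $j_0$ has cost $(w,K)$ by \eqref{eq:direct}.

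\emph{Budget of one level.} Put $\theta_i=2^{-i/3}$. The tables of level $J-i$ have at most $2^d\theta_i^3\M$ entries. Suppose that we replace $K$ by an integer $K'\ge\theta_iK$, or $w$ by an integer $w'\ge\max\{q,\theta_iw\}$. The new value $\mu'$ of $\mu$ is at least $1$ and satisfies
\[
\mu\le\mu'+\ln(1/\theta_i)\le\mu'/\theta_i .
\]
So the new value of $\M$ is at least $\theta_i^3\M$, and Lemma~\ref{lem:mem} reads these tables at the new cost. The number of levels is $J-j_0\le1+\log_2(\M/w)$, where $\M/w\le(w/q)^2K^3$. We distinguish two cases.

\emph{Case $K\ge w/q$.} There are at most $1+5\log_2K$ levels. Give level $J-i$ the cost $(w,K_i)$ with $K_i=\lceil\theta_iK+\sqrt K\rceil$. Since $wK\le(wK_i)^2$, both $1/\zeta$ and the table size are moderate for this cost. Run the levels one after another, carrying $\mathbf x$ and $q$ running sums. As $\sum_iK_i\le CK$, the total cost is $(w,K)$.

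\emph{Case $K<w/q$.} There are at most $1+5\log_2(w/q)$ levels. Give level $J-i$ the cost $(w_i,K)$ with $w_i=\lceil\theta_iw+\sqrt{wq}\rceil\ge q$. Now $wK\le(w_iK)^2$, so the same numbers are moderate. Run the levels side by side. Since
\[
\sum_iw_i\le Cw+C\sqrt{wq}\,\big(1+\ln(w/q)\big)\le Cw,
\]
the total cost is again $(w,K)$.
\end{proof}

\begin{theorem}\label{thm:up}
For every $f^*\in\Sm$ there is $f\in\F$ with $\|f-f^*\|_\infty\le CM^{-r/d}$. In particular, $\A(\F)\le CqM^{-r/d}$.
\end{theorem}

\begin{proof}
We give one construction for each summand of $M$ and use the better one. In both, $w=\lfloor c_1n\rfloor$ for a small constant $c_1$, and $w\ge\sqrt n$ because $n\ge n_0$.

\emph{The summand $n_k$.} Let $K=\lceil\ln n_k/\ln n\rceil$, so that $n_k$ is moderate for $(w,K)$. Take the largest $j$ with $2(2s)^d(2^j+1)^d\le n_k/4$. Apply Lemma~\ref{lem:loc} to $P_j$ with $\zeta=n_k^{-r/d}$, and read its tables by \eqref{eq:direct}. This gives
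\begin{equation}\label{eq:top}
\|f^*-\Psi\circ\Phi\|_\infty\le Cn_k^{-r/d},
\end{equation}
where $\Phi$ has cost $(w,K)$ and $2(2s)^d$ outputs, and $\Psi$ has one hidden layer of at most $n_k/4$ units. The composed network has depth at most $CK$. Its rows have $L_1$ norm at most $n^C$, except in the last two affine maps, where the bound is $n^Cn_k$. The product of these bounds over the layers is at most $n^{CK}$. By \eqref{eq:std}, Lemma~\ref{lem:norm} places the network in $\F$.

\emph{The summand $n^2k^2\lambda/q$.} Here $n-q\ge\eta n/2$. Let $K=\lfloor c_2k\rfloor$. Split the outputs into at most $C$ blocks, each of size at most $\min\{q,w\}$. Apply Proposition~\ref{prop:core} to the blocks one after another. A finished coordinate is bounded by a constant $C$, so the single unit $g(y+C)$ carries it. The width is therefore at most $q+d+Cw\le n-1$ if $c_1$ is small.

The depth is at most $CK$, and the product of the row norms is at most $n^{CK}$. So Lemma~\ref{lem:norm} applies if $c_2$ is small. Finally, a block of size $q_1$ has $\mu(w,K,q_1)\ge c\lambda$, and hence $\M(w,K,q_1)\ge cn^2k^2\lambda/q$.
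\end{proof}

\subsection{Lower Bounds for Approximation Error}

Both lower bounds use Lemma~\ref{lem:count} in Appendix~\ref{app:b}. It states that $\A(\G)\ge cqT^{-r/d}/V$ if the outputs of $\G$ on any $T$ inputs, quantized to $V$ levels, form fewer than $\frac12(V/8)^{Tq}$ patterns. Here $T$ must be a $d$-th power. Rounding $T$ up to one changes it by a factor of at most $2^d$.

\begin{theorem}\label{thm:wide}
For a wide architecture, $\A(\F)\asymp qM^{-r/d}$. If also $k\le n^{1/\eta}$, then $\A(\F_\infty)\asymp qM^{-r/d}$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:up}. We have $n_k\le nk\le n^2k^2/q$, so $M\asymp n^2k^2\lambda/q$. There are at most $W=6n^2k$ parameters. We take $V=16$ and give two counts, each of which must be below $2^{Tq-1}$. Below, $A$ is a large constant and $C$ does not depend on $A$.

\emph{First count.} Let $\lambda_1=1+\ln(nk/q)$, and let $T$ be the least $d$-th power with $T\ge An^2k^2\lambda_1/q$. Fix $T$ inputs and the activation patterns of all layers below a given one. The pre-activations of that layer are then polynomials of degree at most $k+1$ in the parameters. A hidden layer contributes at most $Tnk$ polynomials, and quantizing the outputs contributes $15Tq$.

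Apply \eqref{eq:warren} to each of the $k+1$ layers with $J=16Tnk\ge W$. The logarithm of the number of patterns of $\F_\infty$ is at most
\[
Cn^2k^2\ln(CTk/n)\le Cn^2k^2(\lambda_1+\ln A),
\]
because $Tk/n\le2^dA(nk/q)^4$. For large $A$ this is less than $(Tq-1)\ln2$. Hence
\begin{equation}\label{eq:low1}
\A(\F)\ge\A(\F_\infty)\ge cq\,(n^2k^2\lambda_1/q)^{-r/d}.
\end{equation}

\emph{Second count.} Let $T$ be the least $d$-th power with $T\ge An^2k^2\ln n/q$, and let $\zeta=c_3T^{-r/d}$ for a small constant $c_3$. By Lemma~\ref{lem:net}, $\F$ has a $\zeta$-net $\G$ with
\[
\ln|\G|\le Cn^2k^2(1+\ln A)\ln n<(Tq-1)\ln2 .
\]
Therefore $\A(\F)\ge\A(\G)-q\zeta\ge cq(n^2k^2\ln n/q)^{-r/d}$.

Since $\lambda=\min\{\lambda_1,1+\ln n\}$, the two counts prove the first claim. If $k\le n^{1/\eta}$, then $\lambda_1\le C\lambda$, and \eqref{eq:low1} proves the second.
\end{proof}

For $n<q$ we allow any depth. Let $\F^{\rm all}$ and $\F_\infty^{\rm all}$ be the unions of $\F$ and of $\F_\infty$ over all $k\ge2$, with the two widths $n$ and $n_k$ held fixed.

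\begin{theorem}\label{thm:neck}
Let $n_0\le n\le(1-\eta)q$ and $n_k\ge n$, and put $\kappa=(n_k/n)^{n/(q-n)}$. Then
\begin{equation}\label{eq:necklow}
\A(\F^{\rm all})\ge\A(\F_\infty^{\rm all})\ge\frac{cq}{\kappa\,(n_k\ln(e\kappa))^{r/d}} .
\end{equation}
If $n_k\le e^q$, then
\begin{equation}\label{eq:neckup}
\A(\F^{\rm all})\le\frac{Cq}{\kappa\,n_k^{r/d}} .
\end{equation}
For a bottleneck architecture satisfying \eqref{eq:std}, $\A(\F)\asymp\A(\F_\infty)\asymp qn_k^{-r/d}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $T$ be the least $d$-th power with $T\ge6n_k\ln(e\kappa)/\eta$, and let $V=\lceil A\kappa\rceil$ for a large constant $A$. Given $T$ inputs, treat their $T$ activation vectors in layer $k-1$ as free variables in $\R^n$. This removes all dependence on the depth.

The top hidden layer has $Tn_k$ pre-activations. They are quadratic in $Tn+n_k(n+1)$ variables, a number between $Tn$ and $(T+2n_k)n\le3Tn_k$. By \eqref{eq:warren} with $J=3Tn_k$, they have at most
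\[
2(12e\,n_k/n)^{(T+2n_k)n}\le e^{CTq}\kappa^{(T+2n_k)(q-n)}
\]
sign patterns. For each pattern, the quantized outputs are determined by at most $VTq$ cubic polynomials in at most $W=Tn+3n_kq\le Tq$ variables. These have at most $2(6eVTq/W)^W\le e^{CTq}V^W$ sign patterns.

Multiply the two counts, take logarithms, and divide by $T(q-n)\ge\eta Tq$. With $\theta=n_k/T$, the hypothesis of Lemma~\ref{lem:count} holds as soon as
\[
(1-3\theta/\eta)\ln V>C+(1+2\theta)\ln\kappa ,
\]
where $C$ does not depend on $A$. We have $3\theta/\eta\le1/(2\ln(e\kappa))$. So the left side is at least $\frac12\ln A+\ln\kappa-\frac12$, and the right side is at most $C+\ln\kappa+1$. A large $A$ satisfies the inequality, and \eqref{eq:necklow} follows.

\emph{Upper bound.} If $n_k<16n$, then $\kappa\le C$ and Theorem~\ref{thm:up} suffices. Otherwise, let $\zeta$ be the right side of \eqref{eq:top}, and write
\[
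f^*=\Psi\circ\Phi+\zeta(2\mathbf u-\mathbf 1),\qquad \mathbf u:\Omega\to[0,1]^q ,
\]
where $\mathbf 1$ is the all-ones vector. We encode $\mathbf u$ in $n'=n-2(2s)^d-d-2$ real numbers. Put
\[
\ell_1=\Big\lfloor\log_2\frac{n_k}{8n}\Big\rfloor,\qquad \ell_2=\Big\lfloor\frac{n'\ell_1}{q-n'}\Big\rfloor .
\]
Truncate each of the last $q-n'$ coordinates of $\mathbf u(\mathbf x)$ to $\ell_2$ binary digits, with error at most $2^{-\ell_2}$. Divide the digit positions into $n'$ fixed groups of at most $\ell_1$ positions. Let $a_i(\mathbf x)\in\{0,\dots,2^{\ell_1}-1\}$ be the integer formed by the digits in group $i$, and set
\[
z_i(\mathbf x)=2a_i(\mathbf x)+u_i(\mathbf x),\qquad i=1,\dots,n' .
\]
Define a continuous piecewise linear curve $\gamma_i:\R\to\R^q$ as follows. At $2a+u$ with $u\in[0,1]$, its $i$-th coordinate is $u$. Its last $q-n'$ coordinates hold the contributions of the digits encoded by $a$, and its other coordinates are zero. Interpolate linearly between these intervals, and extend by constants.

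Each curve needs $2^{\ell_1+1}\le n_k/(4n)$ units in one hidden layer. The sum $\sum_i\gamma_i(z_i)$ is within $2^{-\ell_2}$ of $\mathbf u$ in every coordinate. Thus one hidden layer of at most $n_k/2$ units recovers $f^*$ from $(\Phi,\mathbf z)$ with error $2\zeta2^{-\ell_2}$ per coordinate. Moreover,
\[
\frac{n'}{q-n'}\le\frac1\eta,\qquad
\frac n{q-n}-\frac{n'}{q-n'}=\frac{q(n-n')}{(q-n)(q-n')}\le\frac Cq .
\]
Together with $\ell_1\ge\log_2(n_k/n)-4$ and $n_k\le e^q$, these inequalities give $2^{-\ell_2}\le C/\kappa$.

The encoder $(\Phi,\mathbf z)$ is a bounded Borel map into $\R^{n-d-2}$. For any $\mathcal D$, it can be approximated in $L_1(\mathcal D)$ by continuous maps, and hence by ReLU networks of width $n-2$. The decoder is Lipschitz, so this adds an arbitrarily small error. By Lemma~\ref{lem:norm}, the composed network lies in $\F$ for large $k$. This proves \eqref{eq:neckup}.

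A bottleneck architecture has $\ln\kappa\le\eta^{-2}$. The last claim thus follows from \eqref{eq:necklow} and Theorem~\ref{thm:up}.
\end{proof}

\subsection{Bounds for Estimation and Optimization Errors}

One output coordinate depends on at most $n^2k+2nn_k$ weights. Also, $\ln M\le Ck\ln n$ by \eqref{eq:std}. By Lemma~\ref{lem:net}, the hypothesis of Theorem~\ref{thm:dec} therefore holds with
\begin{equation}\label{eq:ent}
\zeta=M^{-r/d},\qquad E\le CH .
\end{equation}
The resulting terms $qH/N$ and $\epsilon$ cannot be reduced.

\begin{prop}\label{prop:est}
Let $n_k\le nk$ and $\mathbf y=f^*(\mathbf x)=0$. There are an input distribution and a choice of exact ERM with $\E\Ls(\hat f)\ge cq\min\{1,H/N\}$. There is also an $\epsilon$-ERM with $\Ls(\hat f)=\min\{q,\epsilon\}$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:mem} with one output, $b=1$, $w=\lfloor c_1n\rfloor$ and $K=\lfloor c_2k\rfloor$. Take $T=\lceil\M(w,K,1)\rceil\asymp H$ and the address $t=Tx_1$. Copy the output row $q$ times and apply Lemma~\ref{lem:norm}. This shows that $\F$ realizes every assignment of the vectors $\mathbf 0$ and $\mathbf 1$ to the points $\mathbf x_t=(t/T,0,\dots,0)$, $0\le t<T$.

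Give each of $\mathbf x_1,\dots,\mathbf x_{T-1}$ the mass $\pi=1/\max\{T,2N\}$, and give the rest to $\mathbf x_0$. Choose $\hat f$ equal to $\mathbf 0$ on the observed points and to $\mathbf 1$ on the other $\mathbf x_t$. It is an exact ERM. Each $\mathbf x_t$ with $t\ge1$ is unobserved with probability at least $1-N\pi\ge1/2$. Hence $\E\Ls(\hat f)\ge q(T-1)\pi/2$.

For the second claim, take the constant map $\min\{1,\epsilon/q\}\mathbf 1$, which lies in $\F$ by Lemma~\ref{lem:norm}.
\end{proof}

\subsection{An Aggregated Bound for MAE}

\begin{theorem}\label{thm:agg}
Assume \eqref{eq:std}, and let $M$ and $H$ be as in \eqref{eq:M}.

(a) Fix a distribution on $\Omega\times[-1,1]^q$, a map $f^*\in\Sm$, and numbers $\alpha\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\epsilon$-ERM satisfies
\begin{equation}\label{eq:agg}
\Ls(\hat f)\le(1+\alpha)\Ls(f^*)
+\underbrace{\frac{Cq}{M^{r/d}}}_{\text{approximation}}
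+\underbrace{\frac{Cq\,(H+\ln(1/\delta))}{\alpha N}}_{\text{estimation}}
+\underbrace{2\epsilon}_{\text{optimization}} .
\end{equation}

(b) Suppose that the architecture is wide, or is a bottleneck with $n_k\le nk$. For $\mathbf y=f^*(\mathbf x)$,
\[
\sup\ \E\Ls(\hat f)\asymp\min\left\{q,\ \frac q{M^{r/d}}+\frac{qH}N+\epsilon\right\},
\]
where the supremum is over input distributions, targets in $\Sm$ and choices of $\epsilon$-ERM.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:up} provides $\bar f\in\F$ with $\Ls(\bar f)\le\Ls(f^*)+CqM^{-r/d}$. Theorem~\ref{thm:dec} and \eqref{eq:ent} then give (a).

In (b), $\Ls(f^*)=0$. The upper bound follows by taking $\alpha=1$, integrating over $\delta$, and using $\Ls\le2q$. The supremum is at least $\A(\F)$, which is at least $cqM^{-r/d}$ by Theorems~\ref{thm:wide} and~\ref{thm:neck}. Proposition~\ref{prop:est} supplies the other two terms.
\end{proof}

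Taking $n_k=n$ in (b) gives \eqref{eq:new}.

\vspace{2mm}
\noindent\textbf{Remark 1:} Where $n\ge(1+\eta)q$, we have $M\ge n_k+nk^2$, which improves on $n_k+k-1$ in \eqref{eq:old}. Where $n\le(1-\eta)q$, the first term of \eqref{eq:old} is false. It tends to zero with $k$, whereas \eqref{eq:necklow} holds for one smooth target at all depths.

The second term of \eqref{eq:old} fails as well. For $\Lambda=\Lambda'=1$ it is of order $q/\sqrt N$ at every network size. But if $T\ge2N$ in the proof of Proposition~\ref{prop:est}, the ERM constructed there has MAE at least $q/2$ on every sample. The proof of \cite[Theorem 3]{qi20} overlooks that an interior layer with unit $L_2$ rows can multiply all activations by $\sqrt n$.

\vspace{2mm}
\noindent\textbf{Remark 2:} We do not analyze a training algorithm. Any bound on the empirical suboptimality can be inserted for $\epsilon$ in \eqref{eq:agg}. This includes the one that~\cite{qi20} derives under smoothness and Polyak--{\L}ojasiewicz assumptions.

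\section{Choosing an Architecture from the MAE Bounds}\label{sec:arch}

The experiments in~\cite{qi20} favor a broad top hidden layer. Our bounds give a reason for this when $q$ is large. In a wide network, each output depends on all the shared weights but receives only a $1/q$ share of what they store. By contrast, a row of the output matrix affects only the coordinate that it serves.

\begin{prop}
Let $\mathbf y=f^*(\mathbf x)$, $\epsilon=0$ and $N\ge3$, and consider the worst-case expected MAE of Theorem~\ref{thm:agg}(b). For every wide architecture it is at least
\[
cq\min\{1,(q/N)^{r/(r+d)}\}.
\]
For $n=n_0$, $n_k=\lceil n_0(N/\ln N)^{d/(r+d)}\rceil$ and $k=\lceil k_0\ln n_k/\ln n_0\rceil$, it is at most
\[
Cq\,(\ln N/N)^{r/(r+d)} .
\]
\end{prop}

\begin{proof}
A wide architecture has $M\le CH/q$, and $(H/q)^{-r/d}+H/N\ge(q/N)^{r/(r+d)}$ for every $H>0$. Theorem~\ref{thm:agg}(b) gives the first claim. The second architecture has $M\ge n_k$ and $H\le Cn_k\ln N$. Integrating \eqref{eq:agg} over $\delta$ gives the second claim.
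\end{proof}

For $\ln N\ll q\le N$, a thin network with a broad top layer thus beats every wide architecture by a factor of order at least $(q/\ln N)^{r/(r+d)}$. This compares worst-case ERMs, and a particular optimizer may select a better one.

\section{Conclusion}\label{sec:con}

The MAE of a deep vector-to-vector regressor changes its behavior when the width crosses the output dimension. Above that point, the outputs share a memory of order $n^2k^2\lambda$ bits. Below it, the widths impose a floor that no depth removes. For uniform width we have matched upper and lower bounds on both sides, uniformly in $q$, $n$, $k$ and $N$.

Several cases remain open. We have only an upper bound in the window $(1-\eta)q<n<(1+\eta)q$, and for $n\ge(1+\eta)q$ with $n_k>nk$. A factor $(\ln(e\kappa))^{r/d}$ separates \eqref{eq:necklow} from \eqref{eq:neckup}. For unconstrained weights and depth superpolynomial in $n$, \eqref{eq:low1} misses the upper bound by a logarithmic factor. Finally, our least width $n_0$ is a constant depending on $d,r,\eta$, rather than the $d+2$ of~\cite{qi20}.

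\appendices
\section{Network Constructions}\label{app:a}

\begin{lemma}\label{lem:norm}
Let $n_k\ge n\ge4(d+1)^2$. Suppose that a ReLU network with biases has $L$ hidden layers, where $1\le L\le k/2-1$. Suppose that their widths are at most $n-1$, except that the last may be as large as $n_k-1$. Let $R_i\ge1$ bound the $L_1$ norms of the rows of its $i$-th affine map, biases included. If $R_1\cdots R_{L+1}\le n^{k/8}$, then its restriction to $\Omega$ belongs to $\F$, even for $\Lambda=\Lambda'=1$.
\end{lemma}

\begin{proof}
Let $a=\lfloor n/(d+1)\rfloor\ge\sqrt n$. The first layer makes $a$ copies of each nonnegative coordinate of $(\mathbf x,1)$. In each of the next $k-L-1$ layers, a unit adds the $a$ copies of its coordinate with weights $a^{-1/2}$. These rows have unit $L_2$ norm. They produce $\Gamma\cdot(\mathbf x,1)$ with $\Gamma=a^{(k-L-1)/2}\ge n^{k/8}$.

Now run the given hidden layers, dividing the $i$-th affine map by $R_i$. One extra unit carries the constant coordinate, also divided by $R_i$, and supplies the biases. By homogeneity, the top activations are $\Gamma/(R_1\cdots R_L)$ times the original ones. Dividing the output rows by this factor restores the function, and leaves their $L_1$ norms at most $1$.
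\end{proof}

\begin{lemma}\label{lem:basic}
The following operations have cost $(w,K)$:
\begin{enumerate}
\item[(i)] computing $\Delta(y)$ for moderate $y$;
\item[(ii)] approximating a fixed polynomial on a fixed cube within $\zeta$, where $1/\zeta$ is moderate;
\item[(iii)] computing $\lfloor t/P\rfloor$ and $t\bmod P$ for moderate integers $t\ge0$, where $P\ge1$ is a given moderate integer.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Delta(wy)=\Delta(w\Delta(y))$, one layer of width $O(w)$ maps $\Delta(y)$ to $\Delta(wy)$. Choose $L\le CK$ with $|y|\le w^L/2$. Start from $\Delta(y/w^L)=|y|/w^L$ and iterate $L$ times.

(ii) Let $h=\Delta(1-\Delta)$, and let $\varphi$ be its piecewise linear interpolant at the multiples of $1/w$. Then $h(y)=\varphi(y)+w^{-2}h(wy)$ and $\varphi(y)=\varphi(\Delta(y))$. The iteration in (i) can therefore accumulate $\sum_{i<L}w^{-2i}\varphi(w^iy)$. On $[0,1]$ this sum is within $w^{-2L}$ of $h(y)=y-y^2$. Products follow from squares by polarization, and a fixed polynomial needs boundedly many products.

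(iii) Let $D_0=P\Delta(t/P)$ and $D_1=P\Delta((t+\frac12)/P)$. Then $D_1-D_0$ equals $\frac12$ if $t\bmod P<P/2$, and $-\frac12$ otherwise. The remainder is $D_0$ in the first case and $P-D_0$ in the second. Hence
\[
t\bmod P=D_0+g\big(P-2D_0-P(1+2D_1-2D_0)\big).
\]
The quotient is an affine function of $t$ and the remainder.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $T=(2^j+1)^d$ and $1/\zeta$ be moderate for $(w,K)$. There is a map $\mathbf x\mapsto(t_v,b_v)_v$ of cost $(w,K)$, with $(2s)^d$ indices $v$, such that $0\le b_v\le1$, and $t_v\in\{0,\dots,T-1\}$ whenever $b_v>0$. For any coefficients $\mathbf c_\nu\in[-R,R]^q$, there are tables $\mathbf c_v(\cdot)$ with entries among the $\mathbf c_\nu$ and $\mathbf 0$ such that
\[
\Big\|\sum_\nu\mathbf c_\nu B_{j,\nu}-\sum_vb_v\,\mathbf c_v(t_v)\Big\|_\infty\le CR\zeta .
\]
A term with $b_v=0$ is read as zero.
\end{lemma}

\begin{proof}
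Write $\nu=v+2s\mathbf l$ with $v\in\{0,\dots,2s-1\}^d$ and $\mathbf l\in\{0,\dots,2^j\}^d$. Fix $v$ and put $y_a=(2^jx_a-v_a+s)/(2s)$. Then
\[
B_{j,v+2s\mathbf l}(\mathbf x)=\prod_a\beta\big(2s(y_a-l_a-\tfrac14)\big).
\]
This is nonzero only if $0<y_a-l_a<\frac12$ for all $a$, in which case $l_a=y_a-\Delta(y_a)$. So at most one B-spline of the class $v$ is active at $\mathbf x$. Its value and its address are
\[
\psi_v=\prod_a\beta\big(2s\Delta(y_a-\tfrac14)\big),\qquad
t_v=\sum_a(2^j+1)^{a-1}\big(y_a-\Delta(y_a)\big),
\]
and $\psi_v=0$ if none is active. Store $\mathbf c_{v+2s\mathbf l}$ at the address of $\mathbf l$.

Lemma~\ref{lem:basic}(i) computes $t_v$ exactly. The value $\psi_v$ is a fixed polynomial in the bounded quantities $g(2s\Delta(y_a-\frac14)+s/2-i)$. So Lemma~\ref{lem:basic}(ii) gives $\tilde\psi_v$ with $|\tilde\psi_v-\psi_v|\le\zeta$. Take $b_v=g(\tilde\psi_v-\zeta)$. Then $0\le b_v\le\psi_v\le b_v+2\zeta$, which proves the lemma.
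\end{proof}

\begin{lemma}[A memory shared by all outputs]\label{lem:mem}
Let $q\le w$ and $T\le C\M(w,K,q)$, and let $\mathbf a(0),\dots,\mathbf a(T-1)\in\{0,1\}^q$. There is a map of cost $(w,K)$ that sends $(t,b)$ to $b\,\mathbf a(t)$ for $t\in\{0,\dots,T-1\}$ and $b\in[0,1]$. It sends $(t,0)$ to $\mathbf 0$ for every real $t$.
\end{lemma}

\begin{proof}
We divide the coordinates among $S$ streams of at most $q'$ coordinates each. Every stream will release $\ell$ bits in each of $K$ steps. We also divide the addresses into $G$ pages of $P$ consecutive addresses. With $\mu=\mu(w,K,q)$, the parameters are
\[
\ell=\lceil\mu\rceil,\quad S=\lceil q/K\rceil,\quad q'=\lceil q/S\rceil\le K,\quad P=\lfloor K\ell/q'\rfloor,\quad G=\lceil T/P\rceil .
\]
We have $2^\ell\le4\min\{w,wK/q\}$, $S\le\min\{w,1+q/K\}$, $Sq'\le2q$ and $P\ge K\ell/(2q')$. Hence
\begin{equation}\label{eq:budget}
S2^\ell\le8w,\qquad SG\le w+\frac{4qT}{K\ell}\le Cw^2K .
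\end{equation}

\emph{Storage.} For stream $i$ and page $\tau$, form a string of $K\ell$ bits. Position $p<Pq'$, counted from zero, holds coordinate $(i-1)q'+(p\bmod q')+1$ of $\mathbf a(P\tau+\lfloor p/q'\rfloor)$. Unused positions hold zero. Cut the string into $K$ consecutive integers $D_1,\dots,D_K$ of $\ell$ bits each, and store
\[
z_i(\tau)=\sum_{l=1}^K2D_l\,2^{-(\ell+1)l}\in[0,1).
\]
Set $z_i(\tau)=0$ for $\tau\ge G$.

\emph{Look-up.} By Lemma~\ref{lem:basic}(iii), compute the decompositions $t=P\tau+\rho$ and $\tau=w\tau_2+\tau_1$, where $0\le\rho<P$ and $0\le\tau_1<w$. Form the indicators $e_a=g(1-|\tau_1-a|)$ for $0\le a<w$. Then
\[
z_i(\tau)=\sum_{0\le u<\lceil G/w\rceil}g\Big(\sum_az_i(wu+a)\,e_a-|\tau_2-u|\Big),\qquad i=1,\dots,S .
\]
Evaluate these terms for all streams and for $\lfloor w/S\rfloor$ values of $u$ at a time, adding them to $S$ running sums. A batch takes two layers of width $O(w)$. By \eqref{eq:budget}, there are at most $CK$ batches. Decreasing the carried value of $\tau_2$ by $\lfloor w/S\rfloor$ after each batch keeps all biases at most $w$.

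\emph{Extraction.} At step $l$, a stream holds the number $z$ that encodes $D_l,\dots,D_K$. Thus $y=2^{\ell+1}z$ lies in $[2D_l,2D_l+1]$. Consider the $2^{\ell+1}$ units $g(y-a)$ with $0\le a<2^{\ell+1}$. Their affine combinations include every continuous function that is linear between consecutive integers and constant outside $[0,2^{\ell+1}-1]$. They therefore give $D_l$ and each of its bits $\xi$. The function giving $\xi$ takes values in $[0,1]$ for every real $y$. The stream passes $y-2D_l$ to the next step.

\emph{Routing.} For a bit $\xi$ extracted at a used position $p$, add
\[
g\big(b+\xi-1-|\rho-\lfloor p/q'\rfloor|\big)
\]
to the running sum of the coordinate to which $p$ belongs. This term equals $b\xi$ if $\rho=\lfloor p/q'\rfloor$, and zero otherwise. The $q$ sums thus end at $b\,\mathbf a(t)$. If $b=0$, every term vanishes whatever $t$ is, because $\xi\le1$.

The position $p$ advances by $\ell$ per step, so decreasing the carried value of $\rho$ as we go keeps the biases $O(w)$. Each of the $K$ steps uses $O(1)$ layers of width $O(S2^\ell+q)=O(w)$, with parameters at most $w^C$.
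\end{proof}

\section{Counting Lemmas}\label{app:b}

\begin{lemma}\label{lem:net}
Assume \eqref{eq:std}, and let $W$ be the number of weights. For $0<\zeta\le1$, the family $\F$ has a $\zeta$-net in $\|\cdot\|_\infty$ whose cardinality has logarithm at most $W(Ck\ln n+\ln(1/\zeta))$.
\end{lemma}

\begin{proof}
The hidden rows have $L_1$ norm at most $n^2$, so the activations of layer $i$ are at most $n^{2i}$. Suppose that the weights of two members of $\F$ differ entrywise by at most $\tau$. By induction, their activations in layer $i$ differ by at most $i\tau n^{2i}$. Their outputs differ by at most $\tau n^{2k}(nk+n_k)\le\tau n^{4k}$.

Take $\tau=\zeta n^{-4k}$, and cover $[-n,n]^W$ by at most $(3n/\tau)^W$ cubes of side $\tau$. Keep one admissible network from each cube that contains one.
\end{proof}

For $\sigma>0$ and an integer $V\ge2$, let $\mathcal Q(y)$ be the element of $\{0,\dots,V-1\}$ nearest to $y/\sigma$, with ties rounded down. It is determined by $V-1$ strict comparisons of $y$ with constants.

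\begin{lemma}\label{lem:count}
Let $T=h^d$ for an integer $h\ge1$. Suppose that, for every $\sigma>0$ and all $T$ inputs $\mathbf x_\nu$, the matrices $(\mathcal Q(f_m(\mathbf x_\nu)))_{\nu,m}$ with $f\in\G$ number fewer than $\frac12(V/8)^{Tq}$. Then $\A(\G)\ge cqT^{-r/d}/V$. The bound is witnessed by the uniform distribution and a $C^\infty$ target.
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\varphi$ supported in $(0,1)^d$, with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^d$. For $\mathbf a\in\{0,\dots,V-1\}^{T\times q}$, let
\[
f_{\mathbf a}(\mathbf x)=\sigma\sum_{\nu\in\{0,\dots,h-1\}^d}\mathbf a_\nu\,\varphi(h\mathbf x-\nu),\qquad \sigma=c\,h^{-r}/V .
\]
For small $c$, these maps lie in $\Sm$, and $\mathcal Q(\Pi y)=\mathcal Q(y)$.

Suppose that each $f_{\mathbf a}$ has an approximant $\tilde f_{\mathbf a}\in\G$ with MAE at most $2^{-d}\sigma q/4$ under the uniform distribution. Draw $\mathbf u$ uniformly from $[\frac14,\frac34]^d$, and put $\mathbf x_\nu=(\nu+\mathbf u)/h$. Restricting the MAE integral to the central subcubes gives
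\[
\E_{\mathbf u}\sum_\nu\big\|\Pi\tilde f_{\mathbf a}(\mathbf x_\nu)/\sigma-\mathbf a_\nu\big\|_1\le Tq/4 .
\]
Quantization at most doubles the distance to $\mathbf a$. By Markov's inequality, the quantized matrix of $\tilde f_{\mathbf a}$ is within entrywise $L_1$ distance $Tq$ of $\mathbf a$ with probability at least $1/2$. Hence a single $\mathbf u$ has this property for at least half of all $\mathbf a$.

An $L_1$ ball of radius $Tq$ about an integer matrix contains at most $2^{Tq}\binom{2Tq}{Tq}\le8^{Tq}$ integer matrices. So at least $\frac12(V/8)^{Tq}$ quantized matrices occur, contrary to the hypothesis.
\end{proof}

\end{document}
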